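# Urnings under close matchmaking: Lower and upper bounds on how fast exact ratings forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Urnings rating system keeps a known invariant distribution when opponents are chosen by their current ratings. We study what this costs in time. We consider bounded abilities, urns of size $n\to\infty$, and $N$ players, where $N/n\to\infty$ and $N$ is at most polynomial in $n$. Pairs are drawn uniformly among those whose ratings differ by at most $w\ge3$ points, and $\tau$ is the number of games after which ratings in equilibrium have decorrelated.

If $w=n^a$ with $a<1/2$, so that the window is narrower than a standard error, then $\tau\ge\exp(n^{1/2-a-o(1)})$ in every league. If the abilities have a gap of fixed size and $w/n$ is small, then $\tau\ge\exp(cn^2/w)$. Both bounds hold for every algorithm that preserves the Urnings distribution and moves at most one point between the opponents in each game. Urnings attains the first exponent for evenly spread abilities, and the second up to the constant $c$. For evenly spread abilities and $C\sqrt{n\log n}\le w\le n$, its $\tau$ has order $Nn^3/w^2$. We give corresponding results for Gaussian matchmaking, and show that pairing a fraction $(w/n)^2$ of the games at random yields $\tau=O(Nn^3/w^2)$ in every league.

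**KEYWORDS**
Adaptive matchmaking, kinetic constraints, lower bounds, paired comparisons, rating system

## 1 | INTRODUCTION

Ratings are often used to choose the observations from which they are computed. A game server pairs players with similar ratings, and a learning system selects exercises whose rating suits that of the learner. Such feedback raises two questions: whether the ratings have the right distribution, and how long they take to respond.

Bolsinova et al. (2022) answered the first question for their Urnings system. A rating is the number of green balls in an urn of size $n$, and a game moves at most one such point between the opponents. A Metropolis-Hastings step corrects for the matchmaking, so that the invariant distribution is a product of binomials conditioned on their sum, whichever known rule selects the pairs. On the second question, they showed that the Kullback-Leibler divergence from equilibrium never increases (their Theorem 6), without giving a rate. We ask how far that statement can be strengthened when opponents have close ratings.

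Most related work concerns the Elo system. Olesker-Taylor and Zanetti (2024) and Cortez and Tossounian (2024) obtain convergence rates when pairs are drawn independently of the ratings. Jabin and Junca (2015) observed in a deterministic limit that ratings can fail to reach the abilities when only close players meet. A recent preprint treats the population variance under rating-based matching (*Variance scaling*, 2026), and Shah (2022) determines how high a rating can be driven by rigged games. We know of no two-sided bounds on the speed of the corrected Urnings chain under close matchmaking.

Our approach starts from the histogram of the ratings. If players are viewed as particles on a line, a game moves two nearby particles in opposite directions and conserves their centre of mass. In physics, such *dipole-conserving* dynamics are known to fragment, freeze and relax slowly (Sala et al., 2020; Morningstar et al., 2020; Pozderac et al., 2023; Han et al., 2024). Here the particles are also held near their own abilities by the binomial weights. We show that a rating can cross an empty stretch of the scale only if many players enter that stretch together, like the rungs of a ladder, and that such a ladder also suffices. Because the distribution is exact, the probability of a ladder is fixed in advance. No choice of correction can increase it.

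The table gives the resulting memory time $\tau$ of Urnings for a window of width $w$. It assumes bounded abilities, $n\to\infty$, $N/n\to\infty$ and $N$ at most polynomial in $n$. The terms are defined in Sections 2.1 and 3.

| Abilities and width | Hard window | Gaussian window |
|---|---|---|
| Evenly spread, $C\sqrt{n\log n}\le w\le n$ | $\tau\asymp Nn^3/w^2$ | $\tau\asymp Nn^3/w^2$ |
| Evenly spread, $w=n^a$, $0<a<1/2$ | $\log\tau=n^{1/2-a+o(1)}$ | $\log\tau=n^{(1-2a)/3+o(1)}$ |
| With a gap, $w=n^a$, $0<a<1$ | $\log\tau\asymp n^2/w$ | $\log\tau\asymp\min\{(n/w)^2,(n^2/w)^{2/3}\}$ |

In particular, no polynomial convergence rate holds for all matchmaking rules, even among rules that give every pair a positive probability.

Section 2 states bounds for general matchmaking. Section 3 applies them to evenly spread leagues, to leagues with a gap, and to a player who improves. Section 4 discusses their scope, and the proofs are in the appendix.

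## 2 | METHODS

### 2.1 | The algorithm and its memory time

Player $i$ has ability $\pi_i\in(0,1)$ and odds $\rho_i=\pi_i/(1-\pi_i)$, and beats player $j$ with probability $p_{ij}=\rho_i/(\rho_i+\rho_j)$. The ratings lie in $S=\{\mathbf r\in\{0,\dots,n\}^N:\sum_ir_i=r_+\}$, and the target distribution on $S$ is

$$\mu(\mathbf r)\propto\prod_i\binom n{r_i}\rho_i^{r_i}.$$

The odds are identified up to a common factor, which we fix by $n\sum_i\pi_i=r_+$.

Urnings selects a pair with probability $p_X(i,j\mid\mathbf r)$, compares the real outcome with one simulated from the urns, and applies the Metropolis-Hastings step. For $\mathbf r'=\mathbf r+\mathbf e_i-\mathbf e_j\in S$, its transition probability is

$$P(\mathbf r,\mathbf r')=p_{ij}(n-r_i)r_j\min\left\{\frac{p_X(i,j\mid\mathbf r)}{h_{ij}(\mathbf r)},\frac{p_X(i,j\mid\mathbf r')}{h_{ij}(\mathbf r')}\right\},\tag{1}$$

where $h_{ij}(\mathbf r)=r_i(n-r_j)+(n-r_i)r_j\le n^2$. If $h_{ij}(\mathbf r)=0$, the game leaves the state unchanged. The chain is reversible with respect to $\mu$.

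**Standing assumptions.** We fix $\delta\in(0,1/2)$ and $\gamma>1$, and let $n\to\infty$ with

$$N/n\to\infty,\qquad N\le n^\gamma,\qquad \delta\le\pi_i\le1-\delta.\tag{2}$$

All statements hold for sufficiently large $n$. Positive constants $c,C$ depend only on $\delta$, $\gamma$ and any other numbers declared fixed, and may change between lines. The symbol $\asymp$ means equality up to such constants. We put

$$B=\lceil2\sqrt{n\log(nN)}\rceil\asymp\sqrt{n\log n},\qquad V=[\delta n/4,\ (1-\delta/4)n].$$

A league is **evenly spread** if all $\pi_i$ lie in an interval $U$ of length at least $\delta$, and every subinterval of $U$ of length $x\ge n^{-1/2}$ contains between $\delta Nx$ and $Nx/\delta$ of them. A league **has a gap** if it splits into nonempty lower and upper groups, with every ability in the upper group exceeding every ability in the lower group by at least $\delta$. A group may be a single player.

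Let $\mathbf R_0$ have distribution $\mu$, and let $\mathbf R_t$ be the ratings after $t$ games. The **memory time** is

$$\tau=\inf\{t:\ |\operatorname{Cov}(g(\mathbf R_0),f(\mathbf R_t))|\le1/16\text{ for all }f,g:S\to[0,1]\}.$$

It counts games in the whole league. Since the process starts in equilibrium, a large $\tau$ cannot be attributed to an unlikely starting state.

### 2.2 | Lower bounds for every exact correction

Call a rating process **exact** if every $\mathbf R_t$ has distribution $\mu$ and each game moves at most one point between its two players, leaving the other ratings unchanged. The process need not be reversible or Markov, and it may use any auxiliary memory. Let $\varepsilon(\ell)$ be the supremum, over games, of the probability that the opponents' ratings differ by more than $\ell$ before the game.

**Theorem 1** *Assume (2). For every exact process and integer $\ell\ge1$, the following hold.*

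*(a) In every league,*
$$\tau\ge\frac18\left[\varepsilon(\ell)+\exp\left(-\frac{c\sqrt n}{\ell\sqrt{\log n}}\right)\right]^{-1}.$$

*(b) If the league has a gap and $\ell\le\delta n/8$, then*
$$\tau\ge\frac18\left[\varepsilon(\ell)+\exp(-cn^2/\ell)\right]^{-1}.$$

See Section A.2 for the proof. In (a) the slow statistic is the highest rating. It fluctuates over roughly $\sqrt n$ points, and covering that distance takes roughly $\sqrt n/\ell$ rungs. In (b) it is the total rating of one group. The ladder then needs order $n/\ell$ rungs, each with probability at most $e^{-cn}$.

### 2.3 | Upper bounds for Urnings

Let $p_{\min}(\ell)$ be the minimum of $p_X(i,j\mid\mathbf r)$ over all states and pairs with $r_i,r_j\in V$ and $|r_i-r_j|\le\ell$.

**Theorem 2** *Assume (2). For Urnings and integer $\ell$, the following hold.*

*(a) In every league, $\tau\le Cn/(Np_{\min}(n))$. Moreover, for $3\le\ell\le n/2$,*
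$$\tau\le\exp(Cn^2/\ell)/p_{\min}(\ell).$$

*(b) In an evenly spread league, for $3\le\ell\le2\sqrt n$,*
$$\tau\le\exp\big(C\sqrt n(\log n)^{3/2}/\ell\big)/p_{\min}(\ell).$$

The proof, in Section A.3, builds a ladder, passes one point along it, and takes it down again.

### 2.4 | The best matchmaking at a given mean squared difference

Instead of limiting the rating difference in every game, one can limit it on average. Let $v^2$ be the expected squared difference between the opponents' ratings in equilibrium.

**Theorem 3** *Assume (2), and consider Urnings.*

*(a) If the empirical variance of $\pi_1,\dots,\pi_N$ is at least a fixed $\sigma^2>0$, then every matchmaking rule has $\tau\ge cNn^3/(1+v^2)$.*

*(b) If $p_X(i,j\mid\mathbf r)\ge\lambda/\binom N2$ for all pairs and states, where $0<\lambda\le1$, then $\tau\le CnN/\lambda$. Moreover, for every distribution $\nu$ on $S$,*
$$\mathrm{KL}(\nu P\,\|\,\mu)\le\Big(1-\frac{\delta^6\lambda}{nN}\Big)\mathrm{KL}(\nu\,\|\,\mu).$$

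The proof is in Section A.4. Suppose that the pair is uniform with probability $\lambda=(w/n)^2$, where $1\le w\le n$, and otherwise has a rating difference of at most $w$. Then $v^2\le2w^2$ and $\tau\le CNn^3/w^2$ in every league. Under the variance condition in (a), no rule with $v^2=O(w^2)$ improves on this order.

## 3 | RESULTS

We now take $p_X(i,j\mid\mathbf r)=K(r_i,r_j)/Z(\mathbf r)$, where $Z(\mathbf r)=\sum_{k<l}K(r_k,r_l)$, with an integer width $3\le w\le n$. The **hard window** is $K(x,y)=\mathbf 1\{|x-y|\le w\}$. The **Gaussian window** is

$$K(x,y)=\exp\{-(n/w)^2(\psi(x)-\psi(y))^2\},\qquad\psi(x)=\log\frac{x+1}{n-x+1}.$$

The simulation of Bolsinova et al. (2022) uses the Gaussian window with $(n/w)^2=2$. For every width, this window gives an irreducible chain, so their ergodicity theorem applies. The hard window can have absorbing states, such as those with all ratings in $\{0,n\}$. It still preserves $\mu$, and our upper bounds do not require irreducibility.

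### 3.1 | Evenly spread abilities

A rating has a standard error of order $\sqrt n$ points. Up to logarithmic factors, this is the width at which the memory time stops being polynomial. Put $\beta=1$ for the hard window and $\beta=2/3$ for the Gaussian window.

**Theorem 4** *Assume (2), and let Urnings run in an evenly spread league with either window.*

*(a) If $3\le w\le\sqrt n$, then*
$$c\,\frac{(\sqrt n/w)^\beta}{\sqrt{\log n}}-C\log n\ \le\ \log\tau\ \le\ C(\sqrt n/w)^\beta(\log n)^{3/2}.$$
*The lower bound holds in every league and for every exact process with this matchmaking.*

*(b) If $5B\le w\le n$, then $\tau\asymp Nn^3/w^2$.*

Section A.5 contains the proof. Even in the polynomial regime, close matchmaking is slower than uniform pairing by a factor of order $(n/w)^2$.

### 3.2 | Abilities with a gap

Put $\Psi=n^2/w$ for the hard window and $\Psi=\min\{(n/w)^2,(n^2/w)^{2/3}\}$ for the Gaussian window.

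**Theorem 5** *Assume (2), and let Urnings run in a league with a gap, with either window and $3\le w\le\delta n/8$. Then*
$$c\Psi-C\log n\le\log\tau\le C\Psi+C\log n.$$
*The lower bound holds for every exact process with this matchmaking.*

See Section A.6 for the proof. The two Gaussian terms correspond to two ways of connecting the groups. For $w\gg\sqrt n$, waiting for one badly matched game gives the right exponent. For $w\ll\sqrt n$, waiting for a ladder is much faster.

### 3.3 | A player who improves

The same obstacle limits tracking, even if the league has no gap at the start.

**Theorem 6** *Assume (2), fix $b,\eta>0$, and use either window with $w\ge3$ and $w/n\to0$. Start Urnings from $\mu$, and multiply the odds of one player by $e^b$ at time zero. With probability tending to one, no rating exceeds $n(\max_i\pi_i+\eta)$ during the first $n^{-C}e^{c\Psi}$ games. Here the $\pi_i$ are the abilities before the change.*

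The proof is in Section A.7. A player who becomes clearly the strongest therefore stays underrated throughout this period, although the new invariant distribution rates that player correctly.

## 4 | DISCUSSION

The Metropolis-Hastings correction removes the effect of matchmaking on the invariant distribution, but the effect on speed can be exponential. By Theorem 1, a different correction cannot avoid this while keeping the distribution, the one-point updates and the matchmaking. Theorem 3 shows that a small share of random pairings does avoid it.

The results are asymptotic, and we have not optimised the constants. The simulation of Bolsinova et al. (2022) has $w$ of order $n$, and our bounds do not suggest that it is slow. The lower bound in Theorem 4(a) comes from the top of the rating list and does not say that a typical player's rating is equally slow. A rule that always finds an opponent for an isolated player can have a large $\varepsilon(\ell)$ and so escape Theorem 1, although Theorem 3(a) still applies.

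We have not determined the logarithmic factors in Theorem 4(a) or the constant in the exponent of Theorem 5. The proof of Theorem 3(a) uses reversibility, and we do not know whether that bound holds for all exact processes.

## A | THEOREM PROOFS

### A.1 | Properties of the invariant distribution

Let $b_i$ be the binomial$(n,\pi_i)$ probability function, and let

$$G=\{\mathbf r\in S:|r_i-n\pi_i|\le B\text{ for all }i\}.$$

**Tails.** If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). Conditioning the independent binomials on their sum being $r_+$ therefore multiplies probabilities by at most $nN+1$. Hoeffding's inequality gives

$$\mu(G^c)\le4(nN)^{-6}.\tag{3}$$

Likewise, for fixed $\eta>0$ and all $k\ge1$,

$$\mu(\text{at least }k\text{ players have }|R_i-n\pi_i|\ge\eta n)\le(nN+1)(2Ne^{-2\eta^2n})^k\le e^{-\eta^2nk}.\tag{4}$$

**Smoothness.** We have $\log\{b_i(x+1)/b_i(x)\}=\operatorname{logit}\pi_i-\operatorname{logit}\frac{x+1}{n+1}$. For $x\in V$ it follows that

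$$\left|\log\frac{b_i(x+1)}{b_i(x)}\right|\le\frac{C(|x-n\pi_i|+1)}n,\tag{5}$$

and that the second difference of $\log b_i$ is at least $-C/n$.

**Atoms.** Given $R_i+R_j=s$, the distribution of $R_i$ is $\varphi(x)\propto b_i(x)b_j(s-x)$, whatever the other ratings are. Suppose $|x-n\pi_i|\le B$ and $|s-x-n\pi_j|\le B$. The bound on second differences gives $\varphi(x+k)\varphi(x-k)\ge c\varphi(x)^2$ for $1\le k\le\sqrt n$. Hence $\varphi(x+k)+\varphi(x-k)\ge c\varphi(x)$, and summing over $k$ yields

$$\varphi(x)\le C/\sqrt n.\tag{6}$$

**Negative association.** Independent log-concave variables conditioned on their sum are negatively associated (Joag-Dev and Proschan, 1983). In particular, for every set $A$ of players and every $y$,

$$\mu(R_i>y\ \forall i\in A)\le\prod_{i\in A}\mu(R_i>y),\qquad\mu(R_i\le y\ \forall i\in A)\le\prod_{i\in A}\mu(R_i\le y).\tag{7}$$

### A.2 | Proof of Theorem 1

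We combine a deterministic barrier with a union bound in equilibrium. This strategy is familiar from the East model, whose barrier was established by Chung et al. (2001). The barrier needed here is the following.

**Lemma 1** *Let finitely many integer ratings evolve by transfers of one point between players whose ratings differ by at most $\ell$ before the transfer. Suppose that initially no rating exceeds the integer $y$, and that at every time at most $m$ ratings exceed $y$. Then no rating ever exceeds $y+m(\ell+1)$.*

*Proof.* Shift the ratings so that $y=0$, and define

$$F(k)=(\ell+1)\sum_{l=1}^k\max(m+1-l,0).$$

We claim that every set $A$ always has total rating at most $F(|A|)$. This holds initially. Suppose it first fails, for a set $A$, after a transfer from $j$ to $i$. Removing members whose new rating is nonpositive preserves the violation, because $F$ is nondecreasing. We may thus assume $1\le k=|A|\le m$.

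The set $A$ must contain $i$ but not $j$, and its total before the transfer must equal $F(k)$. At that time the claim held for $A\setminus\{i\}$ and for $A\cup\{j\}$. The old ratings therefore satisfy

$$r_i\ge F(k)-F(k-1)=(\ell+1)(m+1-k),\qquad r_j\le F(k+1)-F(k)=(\ell+1)(m-k).$$

So $r_i-r_j>\ell$, a contradiction. The claim for singletons proves the lemma. ∎

**Part (a).** Let $M=\max_iR_i$, and let $y$ be the least integer with $\mu(M\le y)\ge1/2$. Then $\mu(M\ge y)>1/2$. By (7), $1/2\le\exp\{-\sum_i\mu(R_i>y)\}$, so

$$\sum_i\mu(R_i>y)\le\log2.\tag{8}$$

We first show that $M$ is not concentrated near $y$. Put $d=\lfloor c_1n/B\rfloor$ and $Y=\{y,\dots,y+d-1\}$. For large $n$, we have $1\le d\le B/16$. By (5), we can choose $c_1>0$ so that moving up to $16d$ points between two players, starting from $G$, reduces $\mu$ by a factor of at most 2. Moving $kd$ points to $i$ from one fixed other player is injective, so

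$$\mu(G,\ R_i\in Y)\le2\mu(R_i\in Y+kd),\qquad k=1,\dots,16.$$

The sets $Y+kd$ are disjoint and lie above $y$. Summing over $k$ and $i$, and using (3) and (8), gives $\mu(M\in Y)\le(\log2)/8+\mu(G^c)\le1/8$. Hence $\mu(M\ge y+d)\ge3/8$.

Let $E=\{M\le y\}$, $E'=\{M\ge y+d\}$ and $m=\lfloor(d-1)/(\ell+1)\rfloor$. By Lemma 1, a trajectory from $E$ to $E'$ includes either a game with difference above $\ell$ or a state with at least $m+1$ ratings above $y$. By (7) and (8), the set of such states has probability at most

$$(\log2)^{m+1}\le\exp\{-cn/(B\ell)\},$$

since $m+1\ge d/(\ell+1)$. Write $\xi=\varepsilon(\ell)+\exp\{-cn/(B\ell)\}$. Exactness and a union bound give $\Pr(\mathbf R_0\in E,\mathbf R_t\in E')\le t\xi$, whereas $\mu(E)\mu(E')\ge3/16$. The covariance of the two indicators thus exceeds $1/16$ in absolute value whenever $t<1/(8\xi)$. This proves (a).

**Part (b).** Let $a$ be the largest $n\pi_i$ in the lower group, and put

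$$y=\lfloor a+\delta n/8\rfloor,\qquad y'=\lceil a+7\delta n/8\rceil,\qquad m=\left\lfloor\frac{\delta n}{4(\ell+1)}\right\rfloor.$$

Consider the event that $\mathbf R_0\in G$, that the first $t$ games have difference at most $\ell$, and that after each of them at most $m$ players have $|R_i-n\pi_i|\ge\delta n/8$. By (4), its complement has probability at most $\mu(G^c)+t\xi$, where now $\xi=\varepsilon(\ell)+\exp(-cn^2/\ell)$.

On this event, apply Lemma 1 to each group until the first game between the groups. Use level $y$ for the lower group, and level $y'$ with signs reversed for the upper group. Lower ratings stay at most $a+3\delta n/8$, and upper ratings stay at least $a+5\delta n/8$. These bounds differ by more than $\ell$, so none of the first $t$ games is between the groups. The total $T$ of the lower group is therefore unchanged.

By (6), applied to one player from each group, every atom of $T$ has probability at most $\mu(G^c)+C/\sqrt n$. So $E=\{T\le\text{median of }T\}$ has $\mu(E)=1/2+o(1)$, and

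$$\mu(E)\mu(E^c)-\Pr(\mathbf R_0\in E,\mathbf R_t\notin E)\ge1/4-o(1)-t\xi.$$

This exceeds $1/16$ for $t<1/(8\xi)$. ∎

### A.3 | Proof of Theorem 2

Write $\mathcal E(f)=\sum_{\{\mathbf r,\mathbf r'\}}\mu(\mathbf r)P(\mathbf r,\mathbf r')(f(\mathbf r)-f(\mathbf r'))^2$ for the Dirichlet form. We use path comparison (Diaconis and Saloff-Coste, 1993) to prove a weak Poincaré inequality (Röckner and Wang, 2001).

Since $p_{ij}\ge\delta^2$, Equation 1 gives

$$P(\mathbf r,\mathbf r')\ge\delta^2\frac{(n-r_i)r_j}{n^2}\min\{p_X(i,j\mid\mathbf r),p_X(i,j\mid\mathbf r')\}.\tag{9}$$

Also $P(\mathbf r,\mathbf r)\ge\delta^2$, because the real and simulated outcomes agree with at least that probability.

**Lemma 2** *If $\Lambda\ge1$ and $\operatorname{Var}_\mu f\le\Lambda\mathcal E(f)+1/200$ for all $f:S\to[0,1]$, then $\tau\le C\Lambda$.*

*Proof.* The eigenvalues of $P$ are at least $2\delta^2-1$, so

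$$\operatorname{Var}_\mu P^tf-\operatorname{Var}_\mu P^{t+1}f\ge2\delta^2\mathcal E(P^tf).$$

While $\operatorname{Var}_\mu P^tf>1/64$, the right side is at least $\delta^2/(50\Lambda)$. The variance starts at no more than $1/4$ and never increases, so it is at most $1/64$ after $C\Lambda$ steps. By Cauchy-Schwarz, the covariances defining $\tau$ are then at most $\frac12\cdot\frac18$ in absolute value. ∎

**A reference chain.** Label the $nN$ balls, and give each the odds of its urn. Give a set of $r_+$ green balls a probability proportional to the product of their odds, so that the urn counts have distribution $\mu$. The *down-up walk* turns a uniformly chosen green ball red, and then turns a red ball green, chosen with probability proportional to its odds.

This distribution on sets is strongly log-concave, because its generating polynomial is a rescaled elementary symmetric polynomial. For a strongly log-concave distribution on sets of size $r_+$, the down-up walk is reversible and has spectral gap at least $1/r_+$ (Anari et al., 2019). Each step multiplies the relative entropy with respect to equilibrium by at most $1-1/r_+$ (Cryan et al., 2021). The urn counts form a Markov chain $Q$ that inherits both properties, as is seen by lifting functions and distributions symmetrically within urns.

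Since $r_+\ge\delta nN$, $nN-r_+\ge\delta nN$ and $\rho_i/\rho_k\le\delta^{-2}$,

$$Q(\mathbf r,\mathbf r+\mathbf e_i-\mathbf e_j)\le\delta^{-4}\frac{(n-r_i)r_j}{(nN)^2}.\tag{10}$$

Let $H$ be the set of integer vectors $\mathbf q$ with sum $r_+-1$ and $|q_k-n\pi_k|\le B$ for all $k$. By (5), for $\mathbf q\in H$ the $N$ probabilities $\mu(\mathbf q+\mathbf e_k)$ are within a factor 2 of one another. For $f:S\to[0,1]$, define the squared Euclidean distances

$$D_{ij}=\sum_{\mathbf q\in H}\mu(\mathbf q+\mathbf e_1)\big(f(\mathbf q+\mathbf e_i)-f(\mathbf q+\mathbf e_j)\big)^2.$$

Every edge of $Q$ with both ends in $G$ has the form $\{\mathbf q+\mathbf e_i,\mathbf q+\mathbf e_j\}$ with $\mathbf q\in H$. The other edges contribute at most $\mu(G^c)$ to its Dirichlet form. The spectral gap of $Q$, together with (3) and (10), gives

$$\operatorname{Var}_\mu f\le\frac{Cn}N\sum_{i<j}D_{ij}+o(1),\tag{11}$$

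uniformly in $f$. By (9), $\mathcal E(f)\ge c\,p_{\min}(n)\sum_{i<j}D_{ij}$. Lemma 2 now proves the first assertion of (a).

**Building a ladder.** The spreading step below is a form of chip-firing on a line (Anderson et al., 1989). Fully spread configurations are also used by Pozderac et al. (2023).

**Lemma 3** *Let $[a,a']$ be an integer interval of length $\Delta=a'-a$, let $2\le u\le\Delta$ be an integer, and let $0<\eta<1/2$. Suppose that $q_i,q_j\in[a,a'-1]$, and that $m>3\Delta/(\eta u)$ other players, called helpers, have $q_k\in[a+\eta\Delta,a'-\eta\Delta]$. Then one-point transfers among these $m+2$ players lead from $\mathbf q+\mathbf e_j$ to $\mathbf q+\mathbf e_i$. Their ratings stay in $[a,a']$, and the two ratings involved in a transfer differ by at most $u+1$ both before and after it.*

*Proof.* Whenever two helpers have ratings $a<x\le x'<a'$ with $x'-x\le u-2$, replace these by $x-1$ and $x'+1$. The sum of squares increases, so the procedure stops. At the end, the helpers strictly inside $(a,a')$ are at least $u-1$ apart. There are thus at most $3\Delta/u$ of them.

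Suppose some block of $u$ consecutive integers in $[a,a']$ then contains no helper. After any spreading step the two helpers involved are at most $u$ apart. If the block is empty at that time, they lie on the same side of it, and they also lay on that side before the step. Working backwards, the block was always empty, and each side kept its members and its total rating.

Let the height of a helper be its distance from $a$ if it is below the block, and from $a'$ if it is above. The total height is conserved. It is initially at least $m\eta\Delta$ and finally at most $3\Delta^2/u$, which contradicts the choice of $m$.

Every such block therefore contains a helper. List $j$, the helpers now lying strictly between $q_j$ and $q_i$ in order, and $i$. Without the extra point, consecutive ratings in this list differ by at most $u$, and all are at most $a'-1$. Pass the extra point along the list, and then undo the spreading steps. ∎

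Put $u=\ell-1$. Suppose that, for a given pair $i,j$, one interval $[a,a']\subset V$ and one set of $m$ helpers satisfy Lemma 3 for all $\mathbf q\in H$. Suppose also that every point of the interval is within $z$ of $n\pi_k$ for each of the $m+2$ players $k$. Erase the loops from the paths of Lemma 3. Then:

- Each path has at most $(n+1)^{m+2}$ edges.
- Each edge is used by at most $(n+1)^{m+2}$ vectors $\mathbf q$, since it determines their other coordinates.
- By (5), each state on a path has probability at least $e^{-Cmz^2/n}\mu(\mathbf q+\mathbf e_j)$.
- By (9), each edge on a path has transition probability at least $c\,p_{\min}(\ell)$.

Applying Cauchy-Schwarz along each path and summing over $\mathbf q$ gives

$$D_{ij}\le\frac{\exp\{Cm(\log n+z^2/n)\}}{p_{\min}(\ell)}\,\mathcal E(f).\tag{12}$$

**Part (a).** Take the largest integer interval in $V$, with $\eta=\delta/2$ and $z=n$. Any players other than $i$ and $j$ can be helpers. We need $m\le Cn/\ell$ of them, and they are available because $N/n\to\infty$. Equations 11 and 12 and Lemma 2 give the result, with the polynomial factors absorbed in $\exp(Cn^2/\ell)$.

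**Part (b).** For $B\le s\le n$, divide $U$ into $L=\lceil n|U|/s\rceil\le2n/s$ equal cells. Their length is between $n^{-1/2}$ and $s/n$, so each holds at least $\delta^2N/L$ abilities. Write $i\sim j$ if two distinct players are in the same or adjacent cells.

Join any other pair through one independently and uniformly chosen player from each intervening cell. These paths have at most $L$ steps. The expected number of paths using a given pair $k\sim l$, including its own direct path, is at most

$$N^2\Big(\frac L{\delta^2N}\Big)^2+2N\frac L{\delta^2N}+1\le CL^2.$$

Cauchy-Schwarz gives $\sum_{i<j}D_{ij}\le CL^3\sum_{i\sim j}D_{ij}$, and (11) becomes

$$\operatorname{Var}_\mu f\le\frac{Cn}N\Big(\frac ns\Big)^3\sum_{i\sim j}D_{ij}+o(1).\tag{13}$$

Now take $s=B$. For $i\sim j$, use the interval with endpoints $\lfloor n\pi_i\rfloor\pm4B$, and choose helpers with $n|\pi_k-\pi_i|\le B$. The conditions for (12) hold with $\eta=1/8$, $z=7B$ and $m\le CB/\ell$. There are at least $\delta NB/n-2$ candidates, which suffices because $N/n\to\infty$. Since $z^2/n\le C\log n$, Equations 12 and 13 and Lemma 2 prove (b). ∎

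### A.4 | Proof of Theorem 3

**Part (a).** We show that $\Phi=\sum_iR_i^2$ has large fluctuations but small increments. Take a maximal collection of disjoint pairs whose abilities differ by at least $\sigma/2$. The remaining abilities lie in an interval of length $\sigma/2$. If there are $k$ pairs, the empirical variance is thus at most $\sigma^2/4+2k/N$, so $k\ge cN$.

Condition on the sum within each pair and on the unpaired ratings. The variables $X=R_i^2+R_j^2$ of the different pairs are then independent. With probability $1-o(1)$, the conditional probability of $G^c$ is at most $1/4$. Fix such a conditioning.

On $G$, the difference $R_i-R_j$ within a pair has a fixed sign and size at least $cn$. Distinct values of $R_i$ therefore give values of $X$ at least $cn$ apart. By (6), there is a constant $c_2>0$ such that $X$ falls in any interval of length $x=c_2n^{3/2}$ with conditional probability at most $1/2$.

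We use the Kolmogorov-Rogozin inequality (Rogozin, 1961) in the following form. If each of $k$ independent variables gives probability at most $1/2$ to every interval of length $x$, then their sum gives probability at most $Cx'/(x\sqrt k)$ to every interval of length $x'\ge x$.

Take $x'=c_3n^{3/2}\sqrt N$ with $c_3$ small, and average over the conditioning. Every interval of length $x'$ then contains $\Phi$ with probability at most $1/4$. Let $\Phi_0$ be a median of $\Phi$, and let $f$ be $(\Phi-\Phi_0)/x'$ truncated to $[0,1]$. We have $\mu(f=0)\ge1/2$ and $\mu(f=1)\ge1/4$, so $\operatorname{Var}_\mu f\ge1/8$.

A game changes $\Phi$ by at most $2|r_i-r_j|+2$, so $\mathcal E(f)\le4(1+v^2)/x'^2$. Since $1-\zeta^t\le t(1-\zeta)$ for every eigenvalue $\zeta\in[-1,1]$, reversibility gives

$$\operatorname{Cov}(f(\mathbf R_0),f(\mathbf R_t))\ge\frac18-\frac{Ct(1+v^2)}{Nn^3}.$$

This proves (a).

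**Part (b).** Equations 9 and 10, with $P(\mathbf r,\mathbf r)\ge\delta^2$, show that $P\ge\delta^6\lambda Q$ entrywise. Hence

$$P=\delta^6\lambda Q+(1-\delta^6\lambda)P'$$

for a transition matrix $P'$ that preserves $\mu$. Relative entropy is convex, is not increased by $P'$, and is multiplied by at most $1-1/(nN)$ under $Q$. This gives the contraction. The same domination gives $\mathcal E(f)\ge\delta^6\lambda\operatorname{Var}_\mu f/(nN)$, and Lemma 2 bounds $\tau$. ∎

### A.5 | Proof of Theorem 4

Since $N>n+1$, two players always share a rating, so $1\le Z(\mathbf r)\le N^2$. For the hard window,

$$\varepsilon(w)=0,\qquad p_{\min}(w)\ge N^{-2}.\tag{14}$$

For the Gaussian window, $\psi'\ge1/n$ on $[0,n]$ and $\psi'\le8/(\delta n)$ on $V$. Hence

$$\varepsilon(\ell)\le N^2e^{-\ell^2/w^2},\qquad p_{\min}(\ell)\ge N^{-2}e^{-C\ell^2/w^2}.\tag{15}$$

Both bounds on $\varepsilon$ hold conditionally on any current state.

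**Part (a).** Apply Theorems 1(a) and 2(b). For the hard window, take $\ell=w$. For the Gaussian window, take $\ell=\lceil w(\sqrt n/w)^{1/3}\rceil$, which lies in $[3,2\sqrt n]$. Both $\ell^2/w^2$ and $\sqrt n/\ell$ then have order $(\sqrt n/w)^{2/3}$.

**Part (b).** Use the cells of (13) with $s=w/5\ge B$. Consider a state with $|r_k-n\pi_k|\le B+1$ for all $k$. Since the league is evenly spread, every interval of length $w$ contains at most $CNw/n$ ratings. Both windows satisfy $K(x,y)\le\exp\{1-(x-y)^2/w^2\}$, so

$$Z(\mathbf r)\le CN^2w/n,\qquad\sum_{i<j}K(r_i,r_j)(r_i-r_j)^2\le CN^2w^3/n.\tag{16}$$

Let $i\sim j$, and suppose that $\mathbf r\in G$ or that $\mathbf r=\mathbf q+\mathbf e_k$ with $\mathbf q\in H$. Then $r_i,r_j\in V$ and $|r_i-r_j|\le2s+2B+1\le w$, so $K(r_i,r_j)\ge c$. By (9) and (16),

$$\mathcal E(f)\ge\frac{cn}{N^2w}\sum_{i\sim j}D_{ij}.$$

Substituting in (13) gives $\operatorname{Var}_\mu f\le C(Nn^3/w^2)\mathcal E(f)+o(1)$. Lemma 2 proves the upper bound.

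On $G$, the pairs within cells alone give $Z(\mathbf r)\ge cN^2w/n$. With (3) and (16), this yields $v^2\le Cw^2+n^2\mu(G^c)\le Cw^2$. The lowest and highest thirds of $U$ each contain at least $\delta^2N/3$ abilities, so the empirical variance is bounded below. Theorem 3(a) now gives the lower bound. ∎

### A.6 | Proof of Theorem 5

For the hard window, use (14) with $\ell=w$ in Theorems 1(b) and 2(a).

For the Gaussian lower bound, take $\ell=\min\{\lfloor\delta n/8\rfloor,\lceil(nw)^{2/3}\rceil\}$. Both $\ell^2/w^2$ and $n^2/\ell$ are at least $c\Psi$, so Theorem 1(b) and (15) give the claim.

For the upper bound, the first assertion of Theorem 2(a) always gives $\log\tau\le C(n/w)^2+C\log n$. If $(nw)^{2/3}\le n/4$, its second assertion with $\ell=\lceil(nw)^{2/3}\rceil$ also gives $\log\tau\le C(n^2/w)^{2/3}+C\log n$. Otherwise $w>\sqrt n/8$, so $(n/w)^2\le C(n^2/w)^{2/3}$ and the first bound suffices. ∎

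### A.7 | Proof of Theorem 6

Let player 1 be the one who improves. The new invariant distribution is $\mu'(\mathbf r)\propto e^{br_1}\mu(\mathbf r)$, so $\mu\le e^{bn}\mu'$ and $\mu'\le e^{bn}\mu$. The new transition matrix preserves $\mu'$. The distribution of $\mathbf R_t$ is therefore at most $e^{bn}\mu'\le e^{2bn}\mu$ for every $t$.

Put $y=\lfloor n\max_i\pi_i+\eta n/2\rfloor$ and $m=\lfloor\eta n/(2(\ell+1))\rfloor$. By (4), the $\mu$-probability that more than $m$ ratings exceed $y$ is at most $\exp(-c_4n^2/\ell)$ for a constant $c_4>0$. If $\ell\le c_4n/(4b)$, the probability of this event at any given time after the change is thus at most $\exp\{-c_4n^2/(2\ell)\}$.

If $\mathbf R_0\in G$, no initial rating exceeds $y$. By Lemma 1, a rating above $n(\max_i\pi_i+\eta)$ then requires either the event just bounded or a game with difference above $\ell$.

For the hard window, take $\ell=w$, which is admissible because $w/n\to0$. For the Gaussian window, take $\ell=\min\{\lfloor c_4n/(4b)\rfloor,\lceil(nw)^{2/3}\rceil\}$. By (14) and (15), the probability of such a rating within $t$ games is at most

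$$\mu(G^c)+2tN^2e^{-c\Psi}.$$

This tends to zero for $t\le n^{-2\gamma-1}e^{c\Psi}$. ∎
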